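# The minimax risk of random-design regression under long-range dependent errors of higher Hermite rank

Claude

*Autonomous unpublished manuscript*

We study pointwise estimation of an $s$-smooth regression function on $[0,1]^d$ under an independent and identically distributed design. The errors are an unknown function, of Hermite rank at least $m$ and with sufficiently many moments, of the design variable and of a latent Gaussian sequence whose covariance $r(n)$ varies regularly with index $-\alpha\in(-1,0)$. Long-range dependence costs kernel estimators an error of order $r(n)^{m/2}$. Under a second-order condition on $r$ and a spectral density bounded away from zero, we prove that the minimax absolute error has the exact order $n^{-s/(2s+d)}+r(n)^{(2m-1)/2}$. Thus for $m\ge2$ the rate of the non-central limit theorem is not a statistical barrier. If $m\geq2$, $(2m-1)\alpha<2s/(2s+d)$ and $n^\alpha r(n)$ has a finite positive limit, we also find the exact asymptotic constant. For $d=1$, the equispaced design has a strictly worse minimax rate whenever $(2m-1)\alpha<1$.

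*Keywords:* exact minimax constant; Gaussian subordination; Hermite rank; long-range dependent errors; minimax rate; random-design regression; smoothing dichotomy

## 1. Introduction

Suppose that we observe $(Y_1,\mathbf X_1),\dots,(Y_n,\mathbf X_n)$, where

$$Y_i=g(\mathbf X_i)+G(Z_i,\mathbf X_i). \tag{1.1}$$

The design points are independent with a common density $f$ on $[0,1]^d$, and the Borel functions $g$ and $G$ are unknown. The sequence $\{Z_i\}$ is unobserved, stationary, Gaussian and independent of the design. Its marginal law is that of a standard normal variable $Z$, and its covariance $r(i)=E(Z_1Z_{i+1})$ varies regularly with index $-\alpha$, where $0<\alpha<1$. With $H_k$ denoting the $k$th monic Hermite polynomial, the errors have Hermite rank at least $m$ if

$$E\{G(Z,\mathbf x)H_k(Z)\}=0,\qquad k=0,\dots,m-1,\quad \mathbf x\in[0,1]^d. \tag{1.2}$$

For $m=1$ this says only that $g$ is the regression function.

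Csörgő and Mielniczuk (1999) found a smoothing dichotomy in this model when the rank is $m$ and $m\alpha<1$. With a small bandwidth $b$, the Nadaraya–Watson estimator has an error of order $(nb^d)^{-1/2}$, as under independence. With a large one, its error is of order $r(n)^{m/2}$ and follows the Hermite law of Dobrushin and Major (1979) and Taqqu (1979). No choice of bandwidth removes this second error. We ask whether it belongs to the problem or only to the estimator.

For $m\ge2$ it belongs to the estimator, and there is a different barrier behind it. Under the moment, covariance and spectral conditions of Section 2, we show that the minimax absolute error for an $s$-smooth $g$ at a point is of the exact order

$$n^{-s/(2s+d)}+r(n)^{(2m-1)/2}. \tag{1.3}$$

Theorem 1 constructs a nonlinear estimator whose range of small bandwidths is the one that would correspond to rank $2m-1$. Theorem 2 shows that no estimator has a better rate. Theorem 3 gives the exact constant when $m\ge2$, the second term of (1.3) dominates by a power of $n$, and $n^\alpha r(n)$ has a finite positive limit.

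The exponent has a simple heuristic explanation. Let $g$ be constant, let $G$ be free of $\mathbf x$, and put $M(z)=g+E\{G(Z+z)\}$. The derivatives of $M$ at the origin are the Hermite coefficients of $G$. So (1.2) says that $M'$ vanishes to order $m-1$ at $0$, and we wish to estimate the critical value $M(0)$. A shift of $Z_1,\dots,Z_n$ by a constant $h$ of order $r(n)^{1/2}$ cannot be detected reliably. At best, therefore, the data reveal the graph of $M$ up to a horizontal translation of that size. But translations do not change critical values. An ambiguity requires *two* critical points of the prescribed order, at $0$ and $h$ say, and then

$$M(h)-M(0)\approx \text{const}\int_0^h z^{m-1}(z-h)^{m-1}\,dz=\text{const}\cdot h^{2m-1}.$$

This leads quickly to the lower bound. The main work is to show that nothing more is lost, uniformly in $G$. Inverting $G$ is not an option, since a non-constant monotone function has rank one.

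The dichotomy for kernel estimators was extended to other processes by Csörgő and Mielniczuk (2000) and Mielniczuk and Wu (2004). Optimal rates for random designs were studied by Hall and Hart (1990), Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009); see Caron Parte *et al.* (2026) for recent adaptive upper bounds. The lower bounds in this literature are for Gaussian errors, where $m=2m-1=1$. We know of no earlier determination of the minimax rate for higher ranks, even for constant $g$.

The closest precedent for our upper bound is due to Tudor and Viens (2009). They showed that the fluctuation of the quadratic variation of a Rosenblatt process reproduces the terminal value of the process, so that one can compensate the other. Čoupek *et al.* (2025) showed that a drift added to such a process can be identified from a single path. In those papers the form of the noise is known, whereas here $G$ is arbitrary and its Hermite coefficients may degenerate with $n$. Our expansion of empirical moments is in the tradition of Taqqu (1975), Ho and Hsing (1996) and Koul and Surgailis (1997). The function $M$ was used by Bai and Taqqu (2019) to show that a small shift destroys a rank above one. Our lower bound uses functions for which a particular small shift restores it.

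## 2. Results and discussion

Fix $d\in\mathbb N$, $s>0$, $B>1$, $0<\alpha_0<1/2$ and an interior point $\mathbf x_0$ of $[0,1]^d$. Fix also a positive, continuously differentiable function $L$ on $[1,\infty)$ with $tL'(t)/L(t)\to0$ as $t\to\infty$. Put $r_\alpha(t)=L(t)t^{-\alpha}$, $\mathcal A=[\alpha_0,1-\alpha_0]$ and

$$\beta=\max(1,s/d),\qquad \gamma=\frac d{2s+d},\qquad J=\Big\lceil\frac6{\alpha_0\gamma}\Big\rceil,\qquad v_0=5(J+1)^2,$$

and fix $p\in[4v_0,\infty]$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|$ for the maximum norm of a vector or matrix. The conditions are as follows.

- $\mathbb C_1$: $|r(i)/\{\kappa r_\alpha(i)\}-1|\le Bi^{-\beta}$ for all $i\ge1$, for some $\alpha\in\mathcal A$ and $\kappa\in[1/B,B]$.
- $\mathbb C_2$: $g$ and its partial derivatives of orders less than $s$ are bounded by $B$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.
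- $\mathbb C_3$: $1/B\le f\le B$ on $[0,1]^d$.
- $\mathbb C_4$: $\|G(Z,\mathbf x)\|_p\le B$ for all $\mathbf x$.
- $\mathbb C_5$: relation (1.2) holds.
- $\mathbb C_6$: $\{Z_i\}$ has a spectral density that is bounded away from zero.

If $s\le2d$, standardized fractional Gaussian noise and invertible fractional ARIMA sequences satisfy $\mathbb C_1$ and $\mathbb C_6$ with $L\equiv1$ and a suitable $B$. For larger $s$, a given fractional Gaussian noise is covered by absorbing the lower-order terms of its covariance into $L$.

The estimator $\hat g_b$ with bandwidth $b$ is built in three steps. It involves a fraction $\vartheta\in(0,1)$, a continuous probability density $\varpi$ on $[0,1]$, and a kernel $K$ that vanishes outside $[-1,1]^d$ and lies between two positive constants on that cube. Except in the proof of Theorem 3, we take $\vartheta=1/2$, $\varpi\equiv1$ and $K=1$ on the cube.

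*Localization.* Let $n_1=n-\lceil\vartheta n\rceil$. Let $\phi(\mathbf u)$ be the vector of monomials of degree less than $s$, starting with $1$, and put

$$\hat\Lambda=\frac1{(n-n_1)b^d}\sum_{i>n_1}(K\phi\phi^{T})\Big(\frac{\mathbf X_i-\mathbf x_0}b\Big),\qquad w(\mathbf x)=b^{-d}\phi(\mathbf 0)^T\hat\Lambda^{-1}(K\phi)\Big(\frac{\mathbf x-\mathbf x_0}b\Big).$$

We set $w=0$ if the least eigenvalue of $\hat\Lambda$ is below that of $(2B)^{-1}\int K\phi\phi^T$. For $i\le n_1$ let $V_i=w(\mathbf X_i)Y_i$, and let $\bar V$ be the mean of these variables.

*Block moments.* A *configuration* is a vector $\tau=(\tau_1,\dots,\tau_v)$ of non-negative integers with $\tau_{a+1}\ge\tau_a+2$ and $1\le v\le v_0$. Lemma 6 below supplies a finite set $\mathcal T$ of configurations and a number $\varepsilon>0$, neither depending on $n$. Let the integer $T\ge1$ bound all entries occurring in $\mathcal T$. A *scale* is a power of two $\ell$ with $b^{-d}\le\ell\le n_1/(2T)$. For each scale put

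$$S_\ell=(\ell b^d)^{-1/2},\qquad N=\lfloor n_1/\ell\rfloor-T,\qquad \mathcal I_t=\{(t-1)\ell+1,\dots,t\ell\},$$

and, with $\varpi_t$ the integral of $\varpi$ over $[(t-1)/N,t/N]$,

$$W_t=\frac1{\ell S_\ell}\sum_{i\in\mathcal I_t}(V_i-\bar V),\qquad \hat\mu_\tau=\sum_{t=1}^N\varpi_t\prod_{a=1}^vW_{t+\tau_a}. \tag{2.1}$$

*Fitting.* For $y=(y_0,\dots,y_J)$ let

$$M_y(z)=\sum_{k=0}^J\frac{y_kz^k}{k!},\qquad y[z]=\big(M_y(z),M_y'(z),\dots,M_y^{(J)}(z)\big).$$

For $U=(U_1,\dots,U_J)$, with $U_0=1$, and for $F$ smooth near $y$, define

$$\nu_{y,U}(F)=\sum_{j=0}^J\frac{U_j}{j!}\,\frac{d^j}{dz^j}F(y[z])\Big|_{z=0}.$$

A *graph* $\mathcal G$ on $\{1,\dots,v\}$ assigns an integer multiplicity $\mathcal G_e\ge0$ to each pair $e=\{a,a'\}$ of distinct vertices, in such a way that all degrees are at most $J$. It is *simple* if all $\mathcal G_e\le1$. Write $P_{\mathcal G}(y)=\prod_ay_{\deg a}$, and $i_e=|i_a-i_{a'}|$ for any vector $i$. Put

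$$\psi_{\mathcal G}(\tau;\alpha,\ell)=\frac1{\ell^v}\sum_{i_1\in\mathcal I_{\tau_1}}\cdots\sum_{i_v\in\mathcal I_{\tau_v}}\prod_e\frac{\{r_\alpha(i_e)/r_\alpha(\ell)\}^{\mathcal G_e}}{\mathcal G_e!},$$

$$\mu_\tau(\alpha,y,U)=\sum_{\mathcal G}\psi_{\mathcal G}(\tau;\alpha,\ell)\,\nu_{y,U}(P_{\mathcal G}). \tag{2.2}$$

Let $\hat\mu$ and $\mu$ be the corresponding vectors indexed by $\mathcal T$. Let $\mathcal Y=[-2,2]^{J+1}$ and

$$\mathcal Y(c)=\{y\in\mathcal Y:\ |y_q|\ge c\text{ and }y_1=\dots=y_{\lceil q/2\rceil}=0\text{ for some }2\le q\le J\}.$$

We stop at the smallest scale $\ell$ for which $|\hat\mu-\mu(\alpha',y',U')|\le\varepsilon$ for some $\alpha'\in\mathcal A$, $y'\in\mathcal Y(1)$ and $|U'|\le\varepsilon$. At that scale, let $(\hat\alpha,\hat y,\hat U)$ be a measurable minimizer of the same distance over $\alpha'\in\mathcal A$, $y'\in\mathcal Y(1/2)$ and $|U'|\le\varepsilon$. The estimator is

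$$\hat g_b=\bar V+S_\ell\,\hat y_0, \tag{2.3}$$

with $\hat g_b=\bar V$ if we never stop. Given $b$, it does not use $m$, $\alpha$, $\kappa$ or $f$.

**Theorem 1.** *There are positive constants $c_*$, $C$ and $n_0$, depending only on the quantities fixed above, with the following property. If $m\geq1$, $n\ge n_0$, conditions $\mathbb C_1$–$\mathbb C_5$ hold and*

$$1\le nb^d\le c_*\,r(n)^{-(2m-1)},\qquad nb^{d+2s}\le1, \tag{2.4}$$

*then $E|\hat g_b-g(\mathbf x_0)|\le C(nb^d)^{-1/2}$.*

For fixed $r$ and $f$, let

$$R_n(m)=\inf_{\hat g}\ \sup_{g,G}\ E|\hat g-g(\mathbf x_0)|.$$

The supremum is over all pairs satisfying $\mathbb C_2$, $\mathbb C_4$ and $\mathbb C_5$. The infimum is over all estimators, including those that use $r$ and $f$.

**Theorem 2.** *If $\mathbb C_1$, $\mathbb C_3$ and $\mathbb C_6$ hold, then for every $m\ge1$,*

$$R_n(m)\asymp n^{-s/(2s+d)}+r(n)^{(2m-1)/2}\qquad\text{as }n\to\infty.$$

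To state the exact constant, let $\Phi$ be the standard normal distribution function and let $1/p+1/p'=1$. Let $E_{m,p}$ be the least value of $\|\Pi(Z)\|_{p'}$ over monic polynomials $\Pi$ of degree $2m-1$, and put

$$D_m=\frac{\{(m-1)!\}^2}{(2m-2)!\,(2m-1)!},\qquad \Phi_m=\max_{t>0}t^{2m-1}\Phi(-t/2),\qquad \sigma^2(\alpha)=\frac{\pi\,\Gamma(1+\alpha)}{\Gamma^2\big(\frac{1+\alpha}2\big)\cos\frac{\pi\alpha}2}.$$

**Theorem 3.** *Let $\mathbb C_1$, $\mathbb C_3$ and $\mathbb C_6$ hold, and let $L$ have a finite positive limit at infinity. If $m\ge2$ and $(2m-1)\alpha<2s/(2s+d)$, then*

$$R_n(m)\sim B\,E_{m,p}\,D_m\,\Phi_m\,\{\sigma^2(\alpha)\,r(n)\}^{(2m-1)/2}.$$

No Hermite law appears in this constant. The factor $\Phi_m$ comes from a Gaussian test between the two critical points described in the introduction.

Nonlinearity is necessary. Let $p<\infty$, and let $\Sigma_n$ be the covariance matrix of $Z_1,\dots,Z_n$. Put $\sigma_n^2=(\mathbf 1^T\Sigma_n^{-1}\mathbf 1)^{-1}$, which under $\mathbb C_1$ and $\mathbb C_6$ is at least a multiple of $r(n)$ by (4.11) below. The matrix $\Sigma_n-\sigma_n^2\mathbf 1\mathbf 1^T$ is non-negative definite, so Schur's product theorem gives $\operatorname{var}\{\sum a_iH_m(Z_i)\}\ge m!\,\sigma_n^{2m}(\sum a_i)^2$. Now apply an estimator $\sum a_i(\mathbf X_1,\dots,\mathbf X_n)Y_i$ to the pairs $(g,G)=(1,0)$ and $(0,cH_m)$. Since the $L^1$ and $L^2$ norms are equivalent on a Wiener chaos, its maximal risk is at least a multiple of $r(n)^{m/2}$.

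For example, take $s=m=2$, $d=1$ and $L\equiv1$. Linear estimators need $\alpha\ge2/5$ to reach the rate $n^{-2/5}$, whereas the true threshold is $\alpha=4/15$.

The hypotheses that produce the second term of (1.3) have constant $g$, and $G$ free of $\mathbf x$. Hence our theorems also apply to estimating a bounded mean $\theta$ from $Y_i=\theta+G(Z_i)$: attach artificial uniform design points and take $d=1$, $s=\beta\geq1$. If $(2m-1)\alpha<2\beta/(2\beta+1)$, the minimax rate is $r(n)^{(2m-1)/2}$, and Theorem 3 gives the constant under its conditions. For $m\ge2$ the sample mean then loses a power of $n$.

The best bandwidth depends on $m$ and $\alpha$, but the method of Lepskii (1990) removes this dependence at a logarithmic price. Define $b_j$ by $nb_j^d=4^j\le n^{2s/(2s+d)}$, $j\geq0$. Among the intervals $\hat g_{b_j}\pm2^{-j}\log^2n$, take the longest initial run that has a common point, and choose such a point. By Markov's inequality, all intervals for which (2.4) holds contain $g(\mathbf x_0)$ with probability $1-O(1/\log n)$. On that event the error is at most $C\log^2n$ times (1.3).

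The results have limitations. The order $p$ is large, and $\mathcal T$ and $\varepsilon$ come from a compactness argument, so (2.3) establishes what is attainable and is not offered as a practical procedure. We do not treat an unknown function $L$, and we obtain no exact constant when $(2m-1)\alpha\ge2s/(2s+d)$.

## 3. Random and equispaced designs: a minimax comparison

Let $d=1$ and replace (1.1) by

$$Y_i=g(i/n)+G(Z_i,i/n),\qquad i=1,\dots,n. \tag{3.1}$$

From the norming sequences of kernel estimators, Csörgő and Mielniczuk (1999) suggested that a random design should be the better one. Since kernel estimators are not optimal for $m\ge2$, the comparison has to be made over all estimators. Let $R_n^*(m)$ be the analogue of $R_n(m)$ for (3.1), over the same pairs $(g,G)$.

**Theorem 4.** *Let $\mathbb C_1$ and $\mathbb C_6$ hold, and put $\alpha_m=(2m-1)\alpha$. Then $R_n^*(m)\ge n^{-s\alpha_m/(2s+\alpha_m)+o(1)}$.*

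If $\alpha_m<1$, the exponent $s\alpha_m/(2s+\alpha_m)$ is smaller than both $s/(2s+1)$ and $\alpha_m/2$. By Theorem 2, the random design is then better by a power of $n$. For $m=1$ this is the exponent known from Hall and Hart (1990). We do not claim that the bound is attained for $m\ge2$.

## 4. Proofs

Throughout, $n$ is large, and $C$ and $c$ are positive constants that do not depend on $n$, $b$, $g$ or $G$. For Wick products, written $:\!\cdot\!:$, and for Gaussian hypercontractivity we refer to Janson (1997, Chapters 3 and 5).

We begin with the upper bound. Assume $\mathbb C_1$–$\mathbb C_5$, $nb^d\ge1$ and $nb^{d+2s}\le1$. With $\rho=(nb^d)^{-1/2}$, we have $b^s\le\rho$ and $b^{-d}\ge n^\gamma$.

Let $\Lambda=E\hat\Lambda$ and $\theta=\int wgf$. Then $E|\hat\Lambda-\Lambda|\le C\rho$, and so $P(w\equiv0)\le C\rho$. On the support of $K$ we have $g(\mathbf x_0+b\mathbf u)=\phi(\mathbf u)^T\mathbf a+O(b^s)$, for a bounded vector $\mathbf a$ with first entry $g(\mathbf x_0)$. Hence $\theta=\phi(\mathbf 0)^T\hat\Lambda^{-1}\Lambda\mathbf a+O(b^s)$ unless $w\equiv0$, which gives

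$$E|\theta-g(\mathbf x_0)|\le C\rho. \tag{4.1}$$

We now condition on $\{\mathbf X_i\}_{i>n_1}$ and estimate $\theta$. All bounds will be uniform in this conditioning, since $|w|\le Cb^{-d}$ and $w$ vanishes outside a cube of side $2b$. Put

$$\bar G(z)=\int w(\mathbf x)G(z,\mathbf x)f(\mathbf x)\,d\mathbf x,\qquad c_k=E\{\bar G(Z)H_k(Z)\}.$$

Then $\|\bar G(Z)\|_p\le B\int|w|f\le C$ and $c_0=\dots=c_{m-1}=0$. Write

$$V_i=\theta+G_1(Z_i)+G_2(Z_i)+\xi_i,\qquad G_1=\sum_{k=1}^J\frac{c_kH_k}{k!},\qquad G_2=\bar G-G_1. \tag{4.2}$$

Given $\{Z_i\}$, the $\xi_i$ are independent and centred. For $b^{-d}\le\ell\le n$ define

$$\delta_\ell^2=\kappa r_\alpha(\ell),\qquad y_k=y_k(\ell)=\frac{c_k\delta_\ell^k}{S_\ell}\quad(1\le k\le J),\qquad u(\ell)=\max_{1\le k\le J}|y_k(\ell)|.$$

Since $tr_\alpha'(t)/r_\alpha(t)\to-\alpha$ uniformly in $\alpha$, each $k\le J$ falls under one of two cases.

- (A) If $k\alpha\ge1-\gamma/4$, then $|y_k(\ell)|\le Cn^{-\gamma/4}$ and $\sum_{i=0}^{\ell}|r(i)|^k\le Cb^{-d}$.
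- (B) If $k\alpha<1-\gamma/4$, then $|y_k(\ell)|$ is non-decreasing, doubling $\ell$ multiplies it by a factor in $[2^{\gamma/16},2^{1/2}]$, and $\sum_{i=0}^{\ell}|r(i)|^k\le C\ell\delta_\ell^{2k}$.

The first three lemmas show that $\hat\mu$ has the form (2.2) up to an error of order $N^{-1/2}$. The first is a version of a bound of Taqqu (1977).

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_v$ be jointly Gaussian standard normal variables whose pairwise correlations are at most $\varrho\le v^{-2}$ in absolute value. If each $F_a(Z)$ is square integrable, then*

$$\Big|E\prod_aF_a(\zeta_a)\Big|\le\prod_a\Big(\sum_{k\ge0}\frac{(v^2\varrho)^k}{k!}\,[E\{F_a(Z)H_k(Z)\}]^2\Big)^{1/2}.$$

*Proof.* The correlation matrix equals $(1-v\varrho)I+v\varrho\Sigma$, where $\Sigma$ has unit diagonal and is diagonally dominant. Hence the expectation equals $E\prod_a(O_{\sqrt{v\varrho}}F_a)(\zeta_a')$, where $\zeta'\sim N(0,\Sigma)$ and $O_t$ is the Ornstein–Uhlenbeck operator, $O_tH_k=t^kH_k$. Apply Hölder's inequality and then the hypercontractive bound $\|O_{1/\sqrt v}F(Z)\|_v\le\|F(Z)\|_2$. $\square$

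We apply this to variables $Z_i$ whose indices are at least $b^{-d}$ apart. Then $\varrho\le Cn^{-\alpha_0\gamma/2}$, and the factor belonging to $F_a=G_2$ is at most

$$C\varrho^{(J+1)/2}\le Cn^{-3/2}. \tag{4.3}$$

**Lemma 2.** *Let $b^{-d}\le\ell\le n_1$. The averages over $i=1,\dots,\ell$ of $G_2(Z_i)$ and of $\xi_i$ have $L^{2v_0}$ norm at most $CS_\ell$. That of $G_1(Z_i)$ has norm at most $CS_\ell\{1+u(\ell)\}$.*

*Proof.* For $G_1$, hypercontractivity reduces the claim to the $L^2$ norm, which is bounded by (A) and (B).

For $\xi_i$, Minkowski's inequality gives $\|E(\xi_i^2|Z_i)\|_{v_0}\le Cb^{-d}$, and $E\xi_i^{2v_0}\le Cb^{-d(2v_0-1)}$. Rosenthal's inequality, applied conditionally, bounds the $2v_0$th moment of the sum by $C\{(\ell b^{-d})^{v_0}+\ell b^{-d(2v_0-1)}\}\le C(\ell b^{-d})^{v_0}$.

For $G_2$, split the indices into residue classes modulo $Q=\lceil b^{-d}\rceil$, and expand the $2v_0$th power of the sum over one class. A term in which exactly $j$ indices occur once involves at most $v_0+j/2$ distinct indices. Its expectation is $O(n^{-j})$ by Lemma 1, (4.3) and $p\ge4v_0$. So each class sum has norm at most $C(\ell/Q)^{1/2}$, and the whole average has norm at most $C(Q/\ell)^{1/2}\le CS_\ell$. $\square$

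At a scale $\ell$, complete the vector $y$ by $y_0=(\theta-\bar V)/S_\ell$, and put

$$\bar Z_t=\frac1{\ell\delta_\ell}\sum_{i\in\mathcal I_t}Z_i,\qquad U_j=\sum_{t=1}^N\varpi_t:\!\bar Z_t^{\,j}\!:,\qquad \Delta_\ell=|\hat\mu-\mu(\alpha,y,U)|.$$

Let $\Omega_\ell=\{|y_0|\le1,\ |U|\le\varepsilon,\ \Delta_\ell\le\varepsilon\}$. Note that $N\asymp n/\ell$, so that $S_\ell N^{-1/2}\asymp\rho$.

**Lemma 3.** *If $u(\ell)\le2$, then $\|y_0\|_2\le C$, $E(\Delta_\ell^2I\{|y_0|\le1\})\le C/N$ and $P(\Omega_\ell^c)\le C/N$.*

*Proof.* First treat $y_0$ as a constant in $[-1,1]$. By (4.2), $W_t$ is the sum of the block averages of $y_0+G_1(Z_i)/S_\ell$, of $G_2(Z_i)/S_\ell$ and of $\xi_i/S_\ell$. Call these types 1, 2 and 3, and expand the product in (2.1). By Lemma 2, every resulting product is bounded in $L^2$. Since $\varpi_t\le C/N$, a sequence $\{X_t^*\}$ with $\max_t\sum_{t'}|E(X_t^*X_{t'}^*)|\le C$ contributes $O(N^{-1/2})$ in $L^2$ to the weighted sum. Call such a sequence negligible.

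Consider a product with a factor of type 2 or 3, at times $t,t'$ with $|t-t'|\ge2(T+1)$. The $2v$ blocks involved are at mutual distances at least $\ell$. If a factor of type 3 is present, the mixed moment vanishes by conditioning on $\{Z_i\}$. Otherwise apply Lemma 1 with $\varrho=C\delta_\ell^2$. Each factor of type 1 contributes at most $C$, because $u(\ell)\le2$. Each factor of type 2 contributes at most $Cn^{-3/2}/S_\ell\le C/n$. So all these products are negligible.

There remains the product of the factors of type 1. With $\zeta_a=Z_{i_a}/\delta_\ell$, and $y_k=0$ for $k>J$, it is the average over $i_a\in\mathcal I_{t+\tau_a}$ of

$$\prod_a\sum_k\frac{y_k}{k!}:\!\zeta_a^k\!:\ =\sum_{\mathcal G}\prod_e\frac{\{r(i_e)/\delta_\ell^2\}^{\mathcal G_e}}{\mathcal G_e!}\sum_{j_1,\dots,j_v\ge0}\ \prod_a\frac{y_{\deg a+j_a}}{j_a!}\ :\!\prod_a\zeta_a^{j_a}\!:. \tag{4.4}$$

This is the Wick product formula, and all its coefficients are bounded. Replace each Wick monomial of total degree $j$ on the right by $:\!\bar Z_t^{\,j}\!:$. We claim that the resulting change in the average is negligible.

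The change is bounded in $L^2$, since the original product is and $\operatorname{var}\bar Z_t\le C$. Now let $x=|t-t'|\ge2(T+1)$. By $\mathbb C_1$ and $\beta\ge1$, the covariance of any of $\zeta_a,\bar Z_t$ with any of the corresponding variables at time $t'$ is

$$\varrho_x\{1+O(1/x)\},\qquad\text{where }\varrho_x=r_\alpha(x\ell)/r_\alpha(\ell)\le x^{-\alpha_0/2}.$$

Wick monomials of different degrees are orthogonal. Two of degree $j\geq1$, one from each time, have covariance $j!\,\varrho_x^j\{1+O(1/x)\}$. In the change, the terms with $j=0$ cancel, and for $j\ge1$ the leading parts of the covariances cancel. What is left is $O(x^{-1-\alpha_0/2})$, which proves the claim.

By Leibniz's rule, the weighted sum of the modified products is (2.2), apart from two discrepancies. The first is that $r(i_e)/\delta_\ell^2$ stands for $r_\alpha(i_e)/r_\alpha(\ell)$. This alters the coefficients by $O(\ell^{-\beta})$, and $\ell^{-\beta}\le b^s\le\rho\le N^{-1/2}$. The second is the presence of finitely many $U_j$ with $j>J$. But $|E(\bar Z_t\bar Z_{t'})|\le C(1+|t-t'|)^{-\alpha_0/2}$, so

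$$EU_j^2\le CN^{-\alpha_0/2}\quad(j\ge1),\qquad EU_j^2\le C/N\quad(j>J). \tag{4.5}$$

Thus $\|\hat\mu_\tau-\mu_\tau\|_2\le CN^{-1/2}$ for each constant $y_0\in[-1,1]$. The difference is a polynomial of degree at most $v_0$ in $y_0$. Interpolation at $v_0+1$ fixed points extends the bound to its supremum over $[-1,1]$, which gives the second assertion.

Finally, Lemma 2 with $n_1$ in place of $\ell$ gives

$$\|y_0\|_{2v_0}\le C(N^{-1/2}+\delta_{n_1}/\delta_\ell)\le CN^{-\alpha_0/4}.$$

Hence $P(|y_0|>1)\le C/N$. By (4.5) and hypercontractivity, also $P(|U|>\varepsilon)\le C/N$. Chebyshev's inequality for $\Delta_\ell$ completes the proof. $\square$

The next three lemmas are deterministic, and in them $y$ and $U$ are free variables. They show that (2.2) determines $y_0$ in a Lipschitz manner. The first is suggested by Hilbert's (1893) criterion that the invariants of a binary form vanish when it has a root of multiplicity greater than half its degree.

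**Lemma 4.** *Let $q\ge2$ and $y_1^*=\dots=y_{q-1}^*=0\ne y_q^*$. There is a function $\Theta$, analytic on a complex neighbourhood of $y^*$, such that $\Theta(y[h])=y_0$ for all small $h$ and all $y$ near $y^*$ with $y_1=\dots=y_{\lceil q/2\rceil}=0$.*

*Proof.* By the Weierstrass preparation theorem, for $(x,t,z)$ near $(y^*,y_0^*,0)$, the function $M_x(z)-t$ is a non-vanishing analytic function times

$$\sum_{i=0}^q\binom qi a_i(x,t)z^{q-i}. \tag{4.6}$$

Here $a_0=1$, and the other $a_i$ are analytic and vanish at $(y^*,y_0^*)$. Put

$$\Psi(x,t)=\sum_{i=0}^{q-1}(-1)^i\binom{q-1}i a_ia_{q-i}.$$

At $(y^*,y_0^*)$ we have $\Psi=0$ and $\partial\Psi/\partial t=\partial a_q/\partial t=-q!/y_q^*$. So locally $\Psi(x,t)=0$ if and only if $t=\Theta(x)$, for an analytic function $\Theta$.

Take $x=y[h]$ and $t=y_0$, with $h\ne0$. Then (4.6) has a zero of order at least $\lceil q/2\rceil+1$ at $-h$. It is therefore a linear combination of the powers $(z+h)^{q-j}$ with $0\le j\le\lfloor q/2\rfloor-1$. The coefficient of $z^{q-i}$ in such a power is

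$$\binom qi h^{i-j}\,\frac{i(i-1)\cdots(i-j+1)}{q(q-1)\cdots(q-j+1)}.$$

Hence $a_i=h^iQ(i)$ for a polynomial $Q$ of degree at most $\lfloor q/2\rfloor-1$. It follows that $a_ia_{q-i}=h^qQ(i)Q(q-i)$ has degree at most $q-2$ in $i$. Its difference of order $q-1$ vanishes, so $\Psi=0$. The case $h=0$ follows by continuity. $\square$

For an array $\omega=(\omega_e)$ of non-negative numbers, let

$$\chi_\omega(\tau)=\int_{[0,1]^v}\prod_e(\tau+\mathbf u)_e^{-\omega_e}\,d\mathbf u.$$

As $\ell\to\infty$, $\psi_{\mathcal G}(\tau;\alpha,\ell)$ tends to $\psi_{\mathcal G}(\tau;\alpha)=\chi_{\alpha\mathcal G}(\tau)/\prod_e\mathcal G_e!$, uniformly in $\alpha\in\mathcal A$. The same is true of the derivatives in $\alpha$.

**Lemma 5.** *If all $\omega_e<1$, then $\chi_\omega$, as a function of $v$-point configurations, is not a finite linear combination of functions $\chi_{\omega'}$ with $\omega'\ne\omega$.*

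*Proof.* Suppose that $\sum\lambda_{\omega'}\chi_{\omega'}=0$, the finite sum including $\omega$. Split $\sum\lambda_{\omega'}\prod_et_e^{-\omega'_e}$ into homogeneous parts on the cone $0<t_1<\dots<t_v$. Replace $\tau$ by $k\tau$ and let $k\to\infty$. This shows that the non-zero part of highest degree, if there is one, vanishes at every configuration in the cone. By homogeneity and continuity it vanishes on the whole cone. So every part is zero, including the one with $\sum\omega_e'=\sum\omega_e$.

Continue this last identity analytically along loops in $\mathbb C^v$ that avoid the hyperplanes $t_a=t_{a'}$. The winding numbers $(k_e)$ about these hyperplanes can be prescribed freely, and the term $\omega'$ is multiplied by $\exp(-2\pi\mathrm i\sum k_e\omega_e')$. Distinct characters are linearly independent, so the terms with $\omega'\equiv\omega\pmod1$ sum to zero. For such a term $\omega'\ge\omega$, because $\omega'_e\geq0$ and $\omega_e<1$. The totals are equal, so $\omega'=\omega$. Hence $\lambda_\omega=0$. $\square$

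*Reflection* means changing the signs of all coordinates of odd index. A function is *even* if it is invariant under reflection. Each $P_{\mathcal G}$ is even, and for even $F$ the value $\nu_{y,U}(F)$ is unchanged when $y$ and $U$ are both reflected. For use in Theorem 3, when $3\le2m-1\le J$ we put

$$\mathcal Y_m(c)=\{y\in\mathcal Y:\ y_1=\dots=y_{m-1}=0,\ \max_{m\le k\le2m-1}|y_k|\ge c\}.$$

**Lemma 6.** *There are a finite set $\mathcal T$ of configurations and constants $\varepsilon,C>0$ such that the following holds for all large $\ell$. Let $\alpha,\alpha'\in\mathcal A$, $y,y'\in\mathcal Y$, $|U|,|U'|\le\varepsilon$ and $\Delta=|\mu(\alpha,y,U)-\mu(\alpha',y',U')|$.*

*(a) If $\Delta\le2\varepsilon$, then $\big||y_k|-|y_k'|\big|\le1/2$ for all $k$.*

*(b) If $y,y'\in\mathcal Y(1/2)$, then $|y_0-y_0'|\le C\Delta$.*

*(c) If $y,y'\in\mathcal Y_m(1/2)$, then either $|y_0-y_0'|\le C\Delta$ or, possibly after reflecting $y'$ and $U'$, we have $|y[U_1-U_1']-y'|\le C\Delta$.*

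*Proof.* The assertions persist when $\mathcal T$ is enlarged or $\varepsilon$ is decreased. By compactness it suffices to prove them for $(\alpha,y,\alpha',y')$ near an arbitrary point $(\alpha^*,y^*,\alpha^\circ,y^\circ)$ of $(\mathcal A\times\mathcal Y)^2$. Below, $o(1)$ is a quantity that can be made arbitrarily small by shrinking this neighbourhood and $\varepsilon$ and by increasing $\ell$.

*Step 1: identification.* We may assume that

$$\sum_{\mathcal G}\psi_{\mathcal G}(\tau;\alpha^*)P_{\mathcal G}(y^*)=\sum_{\mathcal G}\psi_{\mathcal G}(\tau;\alpha^\circ)P_{\mathcal G}(y^\circ)\quad\text{for all }\tau. \tag{4.7}$$

Otherwise one configuration gives $\Delta\ge c>2\varepsilon$ nearby, and all three assertions are trivial.

Suppose that $y_k^*\ne0$ for some $k\ge1$. For the complete simple graph on $k+1$ vertices, $P_{\mathcal G}(y^*)=(y_k^*)^{k+1}\ne0$. By Lemma 5, $\alpha^*\mathcal G=\alpha^\circ\mathcal G'$ for some $\mathcal G'$ with $P_{\mathcal G'}(y^\circ)\ne0$. So $\alpha^*/\alpha^\circ$ is an integer, and $y^\circ$ also has a non-zero coordinate of positive index. By symmetry, $\alpha^*=\alpha^\circ$. The complete graphs then give $|y_k^*|=|y_k^\circ|$ for all $k$. If all coordinates of positive index vanish in both vectors, the same conclusion follows from $v=1$. This proves (a).

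For (b) and (c) we may now assume that there is a least $q\ge1$ with $y_q^*\ne0$. Let $\mathcal E=\prod_k\{-y_k^*,y_k^*\}$, a finite set containing $y^*$ and $y^\circ$. Write $\nu=\nu_{y,U}$ and $\nu'=\nu_{y',U'}$. Let $\Delta_1$ and $\Delta_2$ be the maxima of $|(\nu-\nu')(P_{\mathcal G})|$ over simple graphs and over all graphs, respectively, on at most $v_0$ vertices.

*Step 2: simple graphs control all even functions.* Let $F$ be a given even function, analytic on a complex neighbourhood of $\mathcal E$. We claim that, locally,

$$|(\nu-\nu')(F)|\le C\Delta_1. \tag{4.8}$$

Let $Q$ be the tensor-product Hermite interpolant of $F(x)/x_q^{J(J+1)}$ whose nodes in the $k$th variable are $\pm y_k$ and $\pm y_k'$, each repeated $J+1$ times. Multiplicities are added when nodes coincide. The polynomial $Q$ has degree less than $4(J+1)$ in each variable, and it is even by uniqueness. Its coefficients are bounded, by Hermite's contour formula on fixed small circles about the points $\pm y_k^*$. The functions $F$ and $x_q^{J(J+1)}Q$ agree to order $J$ at $y$ and at $y'$, so neither $\nu$ nor $\nu'$ distinguishes them.

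Each monomial of $x_q^{J(J+1)}Q$ has the form $\prod_{a=1}^vx_{d_a}$, where $v\le v_0$, $J\ge d_1\ge\dots\ge d_v\geq0$, the sum $\sum d_a$ is even, and at least $J(J+1)$ of the $d_a$ are positive. By the theorem of Erdős and Gallai (1960), a non-increasing sequence with even sum is the degree sequence of a simple graph if

$$\sum_{a\le j}d_a\le j(j-1)+\sum_{a>j}\min(d_a,j)\quad\text{for all }j.$$

The left side is at most $jJ$. For $j>J$ the first term on the right suffices, and for $j\le J$ the second is at least $J^2$. So each monomial is $P_{\mathcal G}$ for a simple graph, which proves (4.8). In particular, $\Delta_2\le C\Delta_1$.

*Step 3: extraction of the simple graphs.* For each fixed $\tau$,

$$\begin{aligned}\mu_\tau(\alpha,y,U)-\mu_\tau(\alpha',y',U')={}&\sum_{\mathcal G}\psi_{\mathcal G}(\tau;\alpha^*)(\nu-\nu')(P_{\mathcal G})\\&+(\alpha-\alpha')\sum_{\mathcal G}\partial_\alpha\psi_{\mathcal G}(\tau;\alpha^*)P_{\mathcal G}(y^\circ)+o(1)\Delta_3,\end{aligned}$$

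where $\Delta_3=\Delta_2+|\alpha-\alpha'|$. Recall that a function outside a finite-dimensional space of functions is separated from it by a finite linear combination of point evaluations.

For $\tau=(0,t)$ and $t\to\infty$, the second sum is asymptotic to a non-zero multiple of $t^{-q\alpha^*}\log t$. Every non-zero combination of the two-point functions $\psi_{\mathcal G}(\cdot\,;\alpha^*)$ is asymptotic to a multiple of a pure power. So finitely many configurations give $|\alpha-\alpha'|\le C\Delta+o(1)\Delta_3$.

By Lemma 5, finitely many more isolate each simple graph in the first sum, and give $\Delta_1\le C(\Delta+|\alpha-\alpha'|)+o(1)\Delta_3$. Together with $\Delta_2\le C\Delta_1$, these bounds yield $\Delta_3\le C\Delta+o(1)\Delta_3$. Hence $\Delta_3\le C\Delta$, and for $F$ as in Step 2,

$$|(\nu-\nu')(F)|\le C\Delta. \tag{4.9}$$

*Step 4: conclusion.* In (b) we may assume that $y^*$ lies in the closed set $\mathcal Y(1/2)$, so that $q\ge2$. If a point of $\mathcal Y(1/2)$ is near $\mathcal E$, any index witnessing its membership is at least $q$. Its coordinates $1,\dots,\lceil q/2\rceil$ therefore vanish. Define $\Theta$ near each point of $\mathcal E$ by Lemma 4, and average it with its reflection. The result $F$ is even and satisfies $F(y[z])=y_0$ and $F(y'[z])=y_0'$ for small $z$. So $(\nu-\nu')(F)=y_0-y_0'$, and (4.9) gives (b).

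In (c) we may assume that $m\le q\le2m-1$. If $q\le2m-2$, then $\lceil q/2\rceil\le m-1$ and the same argument applies. Let $q=2m-1$. Since $q$ is odd, a reflection makes the signs of $y_q$ and $y_q'$ agree. For $x$ near $\mathcal E$, let $\zeta(x)$ be the simple zero of $M_x^{(q-1)}$ near the origin, and let $\varsigma(x)$ be the sign of $\operatorname{Re}x_q$. Then $\zeta(x[z])=\zeta(x)-z$. The functions $\varsigma(x)\zeta(x)$ and $\varsigma(x)^kM_x^{(k)}(\zeta(x))$ are even and analytic, and the latter are constant along $z\mapsto x[z]$. Thus (4.9) gives

$$|\zeta(y)-\zeta(y')-(U_1-U_1')|\le C\Delta,\qquad \big|y[\zeta(y)]-y'[\zeta(y')]\big|\le C\Delta.$$

Apply the bounded linear map $x\mapsto x[-\zeta(y')]$ to the second difference, and then use the first bound. This gives (c). $\square$

**Proof of Theorem 1.** If there is no scale, then $nb^d\le C$ and the bound $E|\bar V|\le C$ suffices. Otherwise, (A), (B) and (2.4) show that, for $c_*$ small enough,

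$$|y_k(\ell)|\le1/4\quad\text{for }2m-1\le k\le J\text{ and all scales }\ell. \tag{4.10}$$

Let $\ell^*$ be the first scale with $u(\ell)\ge1$, or the last scale if there is none. At the first scale $u(\ell)\le C\delta_\ell=o(1)$. So (A) and (B) show that $u(\ell)\le2$ for $\ell\le\ell^*$, and that only a bounded number of these scales have $u(\ell)\ge1/2$. For $\ell\le\ell^*$, $|y_0|\le1$ and $c\in\{1/2,1\}$, the inequality $u(\ell)\ge c$ implies $y\in\mathcal Y(c)$. Indeed, by (4.10) the maximum is attained at some $q\le2m-2$, while $y_1=\dots=y_{m-1}=0$.

Let $\hat\ell\le\infty$ be the stopping scale and $\tilde\ell=\min(\hat\ell,\ell^*)$. We always have $|\hat g_b-\theta|\le|\bar V-\theta|+2S_{\tilde\ell}$, and $\|\bar V-\theta\|_2\le CS_{\ell^*}$ by Lemma 3. The contribution of $\Omega_{\tilde\ell}^c$ to $E|\hat g_b-\theta|$ is therefore at most

$$C\sum_{\ell\le\ell^*}\{S_{\ell^*}(\ell/n)^{1/2}+S_\ell\,\ell/n\}\le C\rho,$$

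the sum being over powers of two.

On $\Omega_{\tilde\ell}$ there are two possibilities. If $\hat\ell>\ell^*$, then $u(\ell^*)<1$, since otherwise the true triple would have triggered a stop. In that case $\ell^*$ is the last scale and $\hat g_b=\bar V$, and the contribution is at most $CS_{\ell^*}\le C\rho$.

If $\hat\ell=\ell\le\ell^*$, Lemma 6(a) gives $u(\ell)\ge1/2$, so $y\in\mathcal Y(1/2)$. The true triple competes in the minimization, and hence the fitted and true values of $\mu$ differ by at most $2\Delta_\ell$. By Lemma 6(b),

$$|\hat g_b-\theta|=S_\ell|\hat y_0-y_0|\le CS_\ell\Delta_\ell.$$

By Lemma 3, each of the boundedly many such scales contributes at most $CS_\ell N^{-1/2}\le C\rho$. The theorem now follows from (4.1). $\square$

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $nb^d=\min\{n^{2s/(2s+d)},\,c_*r(n)^{-(2m-1)}\}$. In the lower bounds, constants may also depend on $r$ and $m$.

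The sequence $r(i)-\kappa r_\alpha(i)$ is absolutely summable. By Zygmund (1959, Chapter V, Theorem 2.6), the spectral density $f_Z$, which is continuous on $(0,\pi]$, therefore satisfies

$$f_Z(\lambda)\sim\pi^{-1}\kappa\,\Gamma(1-\alpha)\sin(\pi\alpha/2)\,L(1/\lambda)\,\lambda^{\alpha-1}\qquad\text{as }\lambda\downarrow0.$$

With $\mathbb C_6$, this gives $1/f_Z(\lambda)\le C(1+x|\lambda|)/\{xr_\alpha(x)\}$ for all $x\geq1$.

Let $\varphi$ be smooth with compact support, and let $h_j=\varphi((j-j_0)/x)$ for $j\in\mathbb Z$, where $j_0$ is real. Two summations by parts give $|\sum_jh_je^{\mathrm ij\lambda}|\le Cx(1+x|\lambda|)^{-2}$ on $[-\pi,\pi]$. By the Parseval and Cauchy–Schwarz relations, $\mathbf h=(h_1,\dots,h_n)^T$ satisfies

$$\mathbf h^T\Sigma_n^{-1}\mathbf h=\sup_{\mathbf a\ne\mathbf 0}\frac{(\mathbf a^T\mathbf h)^2}{\mathbf a^T\Sigma_n\mathbf a}\le C\int_{-\pi}^\pi\frac{|\sum_jh_je^{\mathrm ij\lambda}|^2}{f_Z(\lambda)}\,d\lambda\le\frac C{r_\alpha(x)}. \tag{4.11}$$

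Taking $x=n$, $j_0=0$ and $\varphi=1$ on $[0,1]$, we get $\sigma_n^2\ge c\,r(n)$. Also $\sigma_n^2\le\operatorname{var}(n^{-1}\sum Z_i)\to0$.

Choose a bounded function $G_0$, orthogonal to $H_0,\dots,H_{2m-2}$, with $\|G_0(Z)\|_p<B$ and $A=E\{G_0(Z)H_{2m-1}(Z)\}>0$. Choose bounded functions $\varphi_k$ with $E\{\varphi_k(Z)H_j(Z)\}=I\{j=k\}$ for $0\le j,k\le2m-2$. Put

$$F_h=G_0+\sum_{k=1}^{2m-2}a_k(h)\varphi_k,\qquad \mathcal M_h(z)=E\{F_h(Z+z)\}.$$

The function $\mathcal M_h$ is entire, and $\mathcal M_h^{(k)}(z)=E\{F_h(Z+z)H_k(Z)\}$. We determine the $a_k(h)$ by requiring the $2m-2$ successive divided differences of $\mathcal M_h'$ to vanish at the nodes $0$ and $h$, each taken $m-1$ times. This linear system is analytic in $h$, and at $h=0$ it reads $a_k/(k-1)!=0$. So it has an analytic solution near $0$, with $a_k(0)=0$.

Then $\mathcal M_h'(z)$ equals $z^{m-1}(z-h)^{m-1}$ times an analytic function of $(z,h)$ whose value at the origin is $A/(2m-2)!$. Hence

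$$g_h:=\mathcal M_h(h)-\mathcal M_h(0)=(-1)^{m-1}AD_mh^{2m-1}\{1+O(h)\}, \tag{4.12}$$

and $g_h$ is analytic in $h$. Consider the two hypotheses

$$Y_i=F_h(Z_i)-\mathcal M_h(0)\qquad\text{and}\qquad Y_i=F_h(Z_i+h)-\mathcal M_h(0). \tag{4.13}$$

Their regression functions are the constants $0$ and $g_h$. Both satisfy $\mathbb C_5$ by construction, and both satisfy $\mathbb C_2$ and $\mathbb C_4$ for small $h$. The responses are the same function of a $N(\mathbf 0,\Sigma_n)$ vector in one case and of a $N(h\mathbf 1,\Sigma_n)$ vector in the other. So the two laws of the data satisfy $\int\min(dP_0,dP_1)\ge2\Phi(-|h|/(2\sigma_n))$. The sum of the two risks of any estimator is at least $|g_h|\int\min(dP_0,dP_1)$. Taking $h=t\sigma_n$ with the best $t$, we obtain

$$R_n(m)\ge\{1+o(1)\}\,AD_m\Phi_m\,\sigma_n^{2m-1}\ge c\,r(n)^{(2m-1)/2}. \tag{4.14}$$

For the other term we reduce to independent errors. By the theorem of Hobby and Rice (1965), some function $G_0^*$ with values $\pm1$ is orthogonal to $H_0,\dots,H_{m-1}$. Divide $[0,1]^d$ into cells so small that two design points share a cell with probability at most $1/n$. Put a prior on $G(z,\mathbf x)=G_0^*(z)\Xi(\mathbf x)$ by letting $\Xi$ be constant on cells, with independent values of density $\cos^2(\pi t/2)$ on $[-1,1]$. Every such $G$ is admissible. When no cell is shared, the errors are independent with this symmetric density, given the design.

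Compare $g=0$ with a smooth bump at $\mathbf x_0$ of width $b=n^{-1/(2s+d)}$ and height $cb^s$. For independent errors the squared Hellinger distance is at most $Cc^2nb^{d+2s}=Cc^2$. So the two mixtures are within total variation distance $1/2$ for small $c$, and $R_n(m)\ge cb^s/4$. $\square$

**Proof of Theorem 3.** Adenstedt (1974) proved that if $f_Z(\lambda)=(2\pi)^{-1}|1-e^{\mathrm i\lambda}|^{\alpha-1}f_0(\lambda)$, with $f_0$ positive and continuous, then

$$\sigma_n^2\sim f_0(0)\,\frac{\Gamma(\alpha)\Gamma(1+\alpha)}{\Gamma^2\big(\frac{1+\alpha}2\big)}\,n^{-\alpha}.$$

By the preceding proof, $f_Z$ has this form here, and the result reads $\sigma_n^2\sim\sigma^2(\alpha)r(n)$. By the Hahn–Banach theorem, the supremum of $A$ over the functions $G_0$ is $BE_{m,p}$. Boundedness is no restriction, since we may truncate and then correct by the $\varphi_k$. So (4.14) gives the lower bound.

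For the upper bound, put $\lambda_n=(\log n)^{2m}$ and choose $b$ so that $\rho=\delta_n^{2m-1}/\lambda_n^2$. Then $nb^{d+2s}\le1$ for large $n$, and (4.10) holds for $k\ge2m$. Let $\eta=\delta_n/\delta_\ell$, and modify the estimator in three ways.

- Use only the scales $\ell\le n/\lambda_n^2$.
- Replace $\mathcal Y(\cdot)$ by $\mathcal Y_m(\cdot)$.
- In the final fit, also require $|U_1'|\le\eta\log n$. Retain the triples whose distance from $\hat\mu$ is within $\lambda_nN^{-1/2}$ of the minimum, and choose one with the least $|U_1'|$.

Since $N\to\infty$ uniformly over the scales and $\varpi$ is continuous, $U_1/\eta$ differs by $o(1)$ in $L^2$ from the Gaussian variable $\zeta_n=(n_1\delta_n)^{-1}\sum_{i\le n_1}\varpi(i/n_1)Z_i$. Moreover,

$$\operatorname{var}\zeta_n\to\sigma_*^2=(1-\vartheta)^{-\alpha}\iint\varpi(x)\varpi(x')|x-x'|^{-\alpha}\,dx\,dx'.$$

In particular, Lemma 3 remains true if we add the requirement $|U_1|\le\eta\log n$ to $\Omega_\ell$.

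Now follow the proof of Theorem 1. All contributions are $O(\lambda_n\rho)=o(\delta_n^{2m-1})$, except those of the events $\{\hat\ell=\ell\}\cap\Omega_\ell$ for a bounded number of scales. On such an event $y\in\mathcal Y_m(1/2)$, and the fitted and true values of $\mu$ differ by $\Delta\le2\Delta_\ell+\lambda_nN^{-1/2}$. The first alternative of Lemma 6(c) again contributes $O(\lambda_n\rho)$.

Consider the second alternative, noting that reflection changes neither $\hat y_0$ nor $|\hat U_1|$. Put

$$t=\frac{U_1-\hat U_1}\eta,\qquad P(z)=\sum_{k=m}^{2m-1}c_k\delta_n^{k-2m+1}\frac{z^k}{k!},\qquad e_n=\frac{S_\ell\Delta}{\delta_n^{2m-1}}+\delta_n(\log n)^J.$$

Then $|t|\le2\log n$ and $\eta\le1$. Since $S_\ell\{M_y(\eta z)-y_0\}=\sum_{k=m}^Jc_k\delta_n^kz^k/k!$ and $\hat y_1=\dots=\hat y_{m-1}=0$, the second alternative gives

$$(\hat g_b-\theta)/\delta_n^{2m-1}=P(t)+O(e_n),\qquad P^{(j)}(t)=O(e_n)\quad(1\le j\le m-1).$$

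For $t\ne0$, Hermite interpolation at $0$ and $t$ yields

$$P'(z)=\frac{c_{2m-1}}{(2m-2)!}\,z^{m-1}(z-t)^{m-1}+\sum_{j=1}^{m-1}P^{(j)}(t)\,t^{j-1}Q_j(z/t), \tag{4.15}$$

where the $Q_j$ are fixed polynomials of degree at most $2m-3$ that vanish to order $m-1$ at $0$. Integrating, we get

$$|\hat g_b-\theta|/\delta_n^{2m-1}\le D_m|c_{2m-1}|\,|t|^{2m-1}+Ce_n(\log n)^{m-1}, \tag{4.16}$$

which also holds for $t=0$. The expectation of $e_n$ over our event is $O(1/\lambda_n)$, so the last term contributes $o(1)$. The event $\{\Delta_\ell>\lambda_nN^{-1/2}\}\cap\Omega_\ell$ has probability $O(\lambda_n^{-2})$, so on it the first term also contributes $o(1)$.

We may thus suppose that $\Delta_\ell\le\lambda_nN^{-1/2}$. Then $e_n\le C/\lambda_n$, and the true triple is retained. Hence $|\hat U_1|\le|U_1|$, which means that

$$t\text{ lies between }0\text{ and }2U_1/\eta. \tag{4.17}$$

Fix $\epsilon_1\in(0,1)$. By (4.17), the cases $|t|<\epsilon_1$ and $|c_{2m-1}|<\epsilon_1$ contribute at most $C\epsilon_1$ to the expectation of the first term in (4.16). In the remaining case, the sum in (4.15) has coefficients $O(e_n)$. This has two consequences.

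First, comparing the coefficients of $z^{2m-3}$ gives $t=t_0+o(1)$, where $t_0=-2c_{2m-2}/(c_{2m-1}\delta_n)$ is non-random given $w$.

Second, the coefficients of $P$ are $O\{(\log n)^{m-1}\}$, so $c_k=o(1)$ for $k\le2m-2$. With $\Pi$ the extremal monic polynomial, Hölder's inequality then gives

$$|c_{2m-1}|=|E\{\bar G(Z)\Pi(Z)\}|+o(1)\le BE_{m,p}\int|w|f+o(1).$$

By (4.17), the remaining case forces $\zeta_n\operatorname{sgn}t_0\ge|t_0|/2-o(1)$, outside an event of probability $o(1)$. That event contributes $o(1)$, by (4.17) and the Cauchy–Schwarz inequality. So the expectation of $|t|^{2m-1}$ over the remaining case, for all stopping scales together, is at most

$$\sup_{x>0}x^{2m-1}\Phi\{-x/(2\sigma_*)\}+o(1)=\Phi_m\sigma_*^{2m-1}+o(1).$$

All these bounds are uniform in $g$, $G$ and $w$. Letting $n\to\infty$ and then $\epsilon_1\to0$, we find

$$\limsup_{n\to\infty}\frac{R_n(m)}{\delta_n^{2m-1}}\le BE_{m,p}D_m\Phi_m\,\sigma_*^{2m-1}\,\limsup_{n\to\infty}E\int|w|f. \tag{4.18}$$

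It remains to choose $\vartheta$, $\varpi$ and $K$. The classical identity

$$\int_0^1\{x(1-x)\}^{(\alpha-1)/2}|x-x'|^{-\alpha}\,dx=\frac\pi{\cos(\pi\alpha/2)},\qquad 0\le x'\le1,$$

shows that the double integral in $\sigma_*^2$ equals $\sigma^2(\alpha)$ for the beta density proportional to $\{x(1-x)\}^{(\alpha-1)/2}$. Truncating and renormalizing this density, and taking $\vartheta$ small, makes $\sigma_*^2$ arbitrarily close to $\sigma^2(\alpha)$.

Finally, let $K(\mathbf u)=\epsilon^{-d}I\{|\mathbf u|\le\epsilon\}+\epsilon I\{|\mathbf u|\le1\}$. By the Cauchy–Schwarz inequality, $E\int|w|f\le\{\Lambda_{11}(\Lambda^{-1})_{11}\}^{1/2}+o(1)$. Put $\bar f=\epsilon^{-d}\int_{|\mathbf u|\le\epsilon}f(\mathbf x_0+b\mathbf u)\,d\mathbf u\geq 2^d/B$. With constants free of $\epsilon$, we have $\Lambda_{11}\le\bar f+C\epsilon$ and

$$\frac1{(\Lambda^{-1})_{11}}=\min_{a_1=1}\mathbf a^T\Lambda\mathbf a\ge\min_{\mathbf a}\big(\bar f-C\epsilon|\mathbf a|+c\epsilon|\mathbf a|^2\big)\ge\bar f-C\epsilon.$$

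So the last factor in (4.18) is at most $1+C\epsilon$. Since $\epsilon$ is arbitrary and $\delta_n^2\sim r(n)$, the theorem follows. $\square$

**Proof of Theorem 4.** Choose $b$ so that $b^s=r_\alpha(nb)^{(2m-1)/2}$. Then $b=n^{-\alpha_m/(2s+\alpha_m)+o(1)}$. Let $\varphi$ be smooth with compact support and $\varphi(0)=1$, and put

$$h(x)=c\,r_\alpha(nb)^{1/2}\,\varphi\Big(\frac{x-x_0}b\Big).$$

Use the hypotheses (4.13), with $h=h(i/n)$ for the $i$th observation. Both satisfy $\mathbb C_4$ and $\mathbb C_5$, and their regression functions are $0$ and $x\mapsto g_{h(x)}$. By (4.12) and analyticity, each derivative of $u\mapsto g_{h(x_0+bu)}$ is $O(c^{2m-1}b^s)$, so $\mathbb C_2$ holds for small $c$.

By (4.11) with $x=nb$, the shift vector $\mathbf h=(h(i/n))_{i\le n}$ satisfies $\mathbf h^T\Sigma_n^{-1}\mathbf h\le Cc^2$. The two laws therefore have an overlap bounded away from zero. Since the values at $x_0$ differ by at least a constant multiple of $b^s$, the two-point argument used for (4.14) gives the theorem. $\square$

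## References

Adenstedt, R.K. (1974) On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.*, **2**, 1095–1107.

Bai, S. and Taqqu, M.S. (2019) Sensitivity of the Hermite rank. *Stochastic Process. Appl.*, **129**, 822–840.

Caron Parte, E., Dedecker, J. and Michel, B. (2026) Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

Čoupek, P., Kříž, P. and Maslowski, B. (2025) Parameter estimation and singularity of laws on the path space for SDEs driven by Rosenblatt processes. *Stochastic Process. Appl.*, **179**, 104499.

Csörgő, S. and Mielniczuk, J. (1999) Random-design regression under long-range dependent errors. *Bernoulli*, **5**, 209–224.

Csörgő, S. and Mielniczuk, J. (2000) The smoothing dichotomy in random-design regression with long-memory errors based on moving averages. *Statist. Sinica*, **10**, 771–787.

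Dobrushin, R.L. and Major, P. (1979) Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete*, **50**, 27–52.

Efromovich, S. (1999) How to overcome the curse of long-memory errors. *IEEE Trans. Inform. Theory*, **45**, 1735–1741.

Erdős, P. and Gallai, T. (1960) Graphs with prescribed degrees of vertices (in Hungarian). *Mat. Lapok*, **11**, 264–274.

Hall, P. and Hart, J.D. (1990) Nonparametric regression with long-range dependence. *Stochastic Process. Appl.*, **36**, 339–351.

Hilbert, D. (1893) Über die vollen Invariantensysteme. *Math. Ann.*, **42**, 313–373.

Ho, H.-C. and Hsing, T. (1996) On the asymptotic expansion of the empirical process of long-memory moving averages. *Ann. Statist.*, **24**, 992–1024.

Hobby, C.R. and Rice, J.R. (1965) A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, **16**, 665–670.

Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

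Koul, H.L. and Surgailis, D. (1997) Asymptotic expansion of M-estimators with long-memory errors. *Ann. Statist.*, **25**, 818–850.

Kulik, R. and Raimondo, M. (2009) Wavelet regression in random design with heteroscedastic dependent errors. *Ann. Statist.*, **37**, 3396–3430.

Lepskii, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Mielniczuk, J. and Wu, W.B. (2004) On random-design model with dependent errors. *Statist. Sinica*, **14**, 1105–1126.

Taqqu, M.S. (1975) Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Z. Wahrsch. Verw. Gebiete*, **31**, 287–302.

Taqqu, M.S. (1977) Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete*, **40**, 203–238.

Taqqu, M.S. (1979) Convergence of integrated processes of arbitrary Hermite rank. *Z. Wahrsch. Verw. Gebiete*, **50**, 53–83.

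Tudor, C.A. and Viens, F.G. (2009) Variations and estimators for self-similarity parameters via Malliavin calculus. *Ann. Probab.*, **37**, 2093–2134.

Yang, Y. (2001) Nonparametric regression with dependent errors. *Bernoulli*, **7**, 633–655.

Zygmund, A. (1959) *Trigonometric Series*, 2nd edn, Vol. I. Cambridge: Cambridge University Press.
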